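# Universality of the Proximity Operator in Hybrid TV-Wavelet Regularization, with Application to Lower Bounds for Splitting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case difficulty of the proximity operator of $\lambda_1\mathrm{TV}+\lambda_2\|W\cdot\|_1$ on $n\times n$ images, for any fixed $\lambda_1,\lambda_2>0$ and any separable, compactly supported orthonormal wavelet. We show that every locally connected system of linear equations in non-negative unknowns can be embedded in this operator through the choice of the input image alone. There are three consequences. First, for algebraic parameters, a randomised reduction lets one evaluation with $n=O(dL)$ solve a bounded dense linear program of dimension $d$ to $L$ bits. For Haar wavelets, anisotropic TV and rational parameters, comparing two output pixels is P-complete. Second, for anisotropic TV, every exact formula built from TV proximity operators, soft thresholding, affine maps and sign tests needs $\Omega(n)$ rounds, even with $2^n$ operations per round. Third, every dual method that is $\Lambda$-Lipschitz in the data, with $2\le\Lambda\le 2^{cn^2}$, has worst-case dual error $\Omega(n^2/(\Lambda^2\log\Lambda))$. This determines the worst-case dual error of the iteration of Fang, Huo and Wen after $k$ steps, up to a factor $\log k$, for exponentially many $k$.

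**AMS subject classifications:** 65K10, 68U10, 68Q17, 90C05

**Key words:** Total variation (TV), wavelet, proximity operator, linear programming, lower bound.

## 1. Introduction

An image that is observed through a linear system and corrupted by noise is usually recovered by minimising a data-fitting term plus a regulariser. In compressed sensing MR imaging, the standard choice since Lustig *et al.* [16] has been

$$\psi(f)=\lambda_1\mathrm{TV}(f)+\lambda_2\|Wf\|_1, \tag{1.1}$$

where $W$ is a wavelet transform. Forward-backward methods then have to evaluate

$$\operatorname{prox}_\psi(g)=\arg\min_f\ \tfrac12\|f-g\|_2^2+\psi(f) \tag{1.2}$$

at every step.

Each part of (1.1) is well understood. The wavelet part requires only soft thresholding. The TV part can be treated by Chambolle's projection method [3]. In the anisotropic discretisation it is a network flow problem [4], which can be solved to high accuracy in almost linear time [5].

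It is therefore natural to try to assemble (1.2) from its parts. If $W$ is the identity and TV is anisotropic, two steps suffice: TV denoising followed by thresholding [11]. Yu [24] studied when such decompositions hold. For wavelets, Huang *et al.* [13] average the two proximity operators as an approximation, and Combettes & Pesquet [7] call them repeatedly within a convergent iteration. Fang, Huo & Wen [10] dualised the TV term, kept the thresholding exact, and proved that the resulting iteration converges.

These works leave open whether (1.2) is intrinsically harder than its parts. In this article we prove that it is. The results hold for fixed positive parameters and every wavelet of the class described in Section 2, and they concern worst-case $n\times n$ images.

1. **The operator solves general linear programs** (Theorem 3.1, for algebraic parameters). An almost linear time algorithm of high accuracy would solve dense linear programs in almost the time needed to read them.
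2. **The operator has no short decomposition** (Theorem 4.1, for anisotropic TV). The two steps that suffice for $W=I$ become $\Omega(n)$ rounds, even if arbitrary linear maps and branching are allowed.
3. **Stable splitting methods are slow for exponentially many steps** (Theorem 4.2). In particular, the worst-case dual error of the iteration in [10] lies between $cn^2/(k\log k)$ and $Cn^2/k$ for $2\le k\le2^{cn^2}$.

The last two results are unconditional. All three come from one observation. TV can hold an image constant along thin wires, and a single wavelet at a junction of three wires can force one value to be a fixed affine combination of the other two.

The closest earlier results known to us show that other special problems contain general linear programs or linear systems. They concern three-way transportation [8], the local marginal polytope [20] and two-commodity flow [9]. Kyng & Zhang [15] treat, among other classes, linear systems that arise in interior point methods for TV on general graphs. Those reductions are free to choose a graph or a constraint pattern, whereas the operator (1.2) is fixed and only $g$ may vary.

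We borrow several ideas. The reduction to equations $x_1+x_2=x_3$ is standard in the papers just cited. Our wire crossing is a linear version of the classical exclusive-or crossover [17]. Section 4 uses Yarotsky's sawtooth construction [23], and the principle that a shallow computation has few pieces along a curve [18, 22].

Section 2 proves the embedding theorem. Section 3 applies it to linear programming and Section 4 to splitting algorithms. Section 5 concludes.

## 2. Embedding Linear Systems in Hybrid TV and $L_1$ Regularized Problems

We begin with notation. Images are indexed by $(r,s)\in\{0,\dots,n-1\}^2$, where $n$ is a power of two, $r$ increases to the east and $s$ to the north. The gradient $\nabla$ consists of forward differences, set to zero where they leave the grid, and $\operatorname{div}=-\nabla^T$. Thus $\|\nabla\|^2\le8$. We have $\mathrm{TV}(f)=\sum_{r,s}|(\nabla f)_{r,s}|$, with the Euclidean norm on $\mathbb R^2$ in the *isotropic* case and the $\ell_1$ norm in the *anisotropic* case. Both cases are covered unless we say otherwise. We write $\mathrm{TV}(f)=\max_{p\in A}\langle f,\operatorname{div}p\rangle$, where $A$ is the product of the dual unit balls.

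Let $\varphi_0,\dots,\varphi_{\ell-1}$ be an orthonormal scaling filter with $\varphi_0\varphi_{\ell-1}\ne0$ and $\sum\varphi_i=\sqrt2$. The high-pass filter $\chi_i=(-1)^i\varphi_{\ell-1-i}$ has sum zero. The matrix $W$ is the usual separable, periodised transform with $J\ge1$ levels, where $(\ell-1)2^J\le n$. This includes the Haar, Daubechies, symlet and coiflet transforms.

A basis image of level $j$ is supported in a square of side $(2^j-1)(\ell-1)+1$ whose south-west corner lies in $2^j\mathbb Z^2$. Its value at that corner is a product of $2j$ factors, each equal to $\varphi_0$ or $\chi_0$. We put

$$\theta=\varphi_0/\sqrt2\notin\{0,1\},\qquad \mu(\mathsf b,\mathsf c)=\theta\,\mathsf b+(1-\theta)\,\mathsf c .$$

The positive constants $c$ and $C$ depend only on $\lambda_1,\lambda_2$ and the filter, and may change from line to line. Norms without subscripts are Euclidean, and $z_-=\max(-z,0)$.

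**Definition 2.1.** A *local system of side $m$* has twenty non-negative unknowns at each site of an $m\times m$ array. Each equation has the form $x_1=x_2$ or $x_1+x_2=x_3$, with distinct unknowns taken from one site or from two adjacent sites. Writing the equations as $Mx=0$, we set

$$\mathcal C=\{x\ge0:Mx=0\},\qquad \operatorname{res}(z)=\|Mz\|_1+\|z_-\|_1 .$$

**Theorem 2.1.** *For every local system of side $m$ and every $n\ge Cm$, there are images $f^\circ,v^\circ$ with entries bounded by $n^C$, and linear maps $E,H,Z$ of norm at most $C$, with the following properties. Each component of $Ef$ is the difference of two pixels of $f$, and $Ef^\circ=0$, $EH=I$. The function*

$$D(u)=\psi(f^\circ+u)-\langle v^\circ,f^\circ+u\rangle$$

*satisfies $D(0)=0$ and*

$$D(u)\ge c\operatorname{res}(Eu)\quad\text{for all images }u. \tag{2.1}$$

*For all $x\ge0$,*

$$\lambda_1\mathrm{TV}(f^\circ+Hx)+\lambda_2\|W(f^\circ+Hx-ZMx)\|_1-\langle v^\circ,f^\circ+Hx\rangle\le C\|x\|^2. \tag{2.2}$$

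*In particular, $D(Hx)\le C\|x\|^2$ for $x\in\mathcal C$. If $\lambda_1,\lambda_2$ and the filter entries are algebraic, a randomised algorithm finds $E$ and $L$ bits of $f^\circ,v^\circ$ in time $n^2\operatorname{poly}(L,\log n)$, with failure probability $O(n^{-2})$.*

We first express the system as a planar network, and then draw that network in the image.

### 2.1. A planar averaging network

A *gate* is an equation $\mathsf a=\mu(\mathsf b,\mathsf c)$ between three real variables, called *wires*. Its inputs are $\mathsf b$ and $\mathsf c$, and its *defect* is $\mathsf a-\mu(\mathsf b,\mathsf c)$. We build one periodic network for all local systems, and later switch off the gates that are not needed.

**Wires and gates.** Place twenty unknowns at every site of $\mathbb Z^2$, and list all the equations that Definition 2.1 permits. Each unknown $x$ receives wires $x^-,x^+,x^*$ and the gate $x^*=\mu(x^+,x^-)$. Each listed equation $e$ receives wires $e_0,e_1$, and also $e_2$ if it has three unknowns.

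A *link* $(x;e_i,e_j)$ consists of a new wire $\rho$ and the two gates

$$e_i=\mu(x^-,\rho),\qquad e_j=\mu(x^+,\rho).$$

It forces $e_j-e_i=\theta(x^+-x^-)$. The equation $x_1=x_2$ receives the links $(x_1;e_0,e_1)$ and $(x_2;e_0,e_1)$. The equation $x_1+x_2=x_3$ receives the links

$$(x_1;e_0,e_1),\qquad(x_2;e_1,e_2),\qquad(x_3;e_0,e_2).$$

We call the second gate of the last link the *closing gate* of $e$. The wires of one unknown form a *bundle*, as do the wires $e_i$ of one equation. Each link wire $\rho$ is a bundle by itself.

**Drawing.** Draw each gate as a point, and each wire as a bounded tree of maximum degree three that joins the gates in which it occurs. We take the drawing polygonal, $\mathbb Z^2$-periodic and in general position, with no tree crossing itself.

At a crossing of two wires $X$ and $Y$, remove a small disc. This leaves four ends in the cyclic order $X_1,Y_1,X_2,Y_2$. Introduce a new wire $U$ and the gates

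$$U=\mu(X_1,Y_1),\qquad U=\mu(X_2,Y_1),\qquad U=\mu(X_2,Y_2). \tag{2.3}$$

Place each gate on the arc between its two inputs. Join it to them along the circle, and to the centre along a radius. No crossing is created, and since $\theta\notin\{0,1\}$, the equations (2.3) force $X_1=X_2$ and $Y_1=Y_2$.

We now have a periodic plane graph of maximum degree three. The connected pieces between the gates are called *nets*. By rotating the edges in small discs about the vertices and approximating the rest by lattice paths, we redraw the graph periodically on a sufficiently fine square lattice. We arrange that the nets $(\mathsf a,\mathsf b,\mathsf c)$ leave each gate in the directions (west, south, north) or (south, west, east). These two patterns realise the two possible cyclic orders. We also arrange that every net contains a lattice edge that does not touch a gate.

**Base values.** Give each unknown $x$ and each equation $e$ a number $\beta(x)$ or $\beta(e)$, shared by all wires in its bundle. Give the wire of a link between $x$ and $e$ the value $(\beta(e)-\theta\beta(x))/(1-\theta)$. Nets inherit the value of their wire, and the nets $U$ take the value prescribed by (2.3). Then every gate equation holds.

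Choose $\beta$ periodic with a period $\Pi\ge3$, so large that two distinct bundles which cross or share a gate are never translates by $\Pi\mathbb Z^2$. The base values are linear forms in finitely many numbers $\beta$. Two bundles have the same form only if they are such translates. Indeed, the form of a link wire determines the classes of $x$ and $e$, and the unknowns of $e$ lie in different classes.

We fix a generic rational choice of $\beta$. Call a gate *tight* if its inputs have equal base values. Then a gate is tight exactly when its inputs come from the same bundle. In particular, closing gates are not tight.

**Selecting a system.** Given a local system, keep the nets inside a square of side $O(m)$. The square is chosen to contain the wires of all its unknowns and equations, their gates, and all nets used at crossings on those wires. A gate is *active* if its three nets are kept and it does not belong to a link of an absent equation. Delete the lattice edges that touch inactive gates. The remaining nets are still connected.

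**Lemma 2.1.** *There are signs $\sigma=\pm1$ at the tight gates, and a linear assignment of values to the nets, called the lift of $x$, with the following properties.*

*(i) In the lift of any $x\ge0$, we have $x^+-x^-=x$ for every unknown and $\sigma(\mathsf b-\mathsf c)\ge0$ at every tight gate. The closing gate of an equation $e$ of the system has defect $\theta(Mx)_e$, and all other active gates have defect zero.*

*(ii) Give the nets arbitrary values, and let $z$ be the vector of differences $x^+-x^-$, read at the gates $x^*=\mu(x^+,x^-)$. Then, with sums over active gates,*

$$\operatorname{res}(z)\le C\sum|\text{defect}|+C\sum_{\text{tight}}\big(\sigma(\mathsf b-\mathsf c)\big)_- .$$

*Proof.* Set unknowns outside the system to zero, and put $(x^-,x^+,x^*)=(0,x,\theta x)$. For an equation of the system put

$$e_0=0,\qquad e_1=\theta x_1,\qquad e_2=\theta(x_1+x_2),$$

omitting $e_2$ if there are only two unknowns. The wire of the link $(x_2;e_1,e_2)$ receives the value $\theta x_1/(1-\theta)$, and all other link wires receive zero. All wires of absent equations receive zero. Extend these values to the nets as we did for the base values.

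Substitution gives the stated defects. The difference of two wires in one bundle is zero, or a fixed multiple of an unknown or of a sum of two unknowns. Its sign is therefore fixed for $x\ge0$, and this defines $\sigma$. At the gate $x^*=\mu(x^+,x^-)$ we have $\sigma=1$. This proves (i).

For (ii), that last gate controls $z_-$. By (2.3), the values of any two nets of one wire differ by at most $C$ times a sum of nearby absolute defects. The links then bound each $|(Mz)_e|$ in the same way. Every gate is used a bounded number of times. $\square$

### 2.2. Realisation in the image

*Proof of Theorem 2.1.* Fix a power of two $Q>\ell+3$, and let $P=2\ell Q$. Map the points of the fine lattice to pixels in $P\mathbb Z^2+(3,3)$, keeping the network at distance at least $P$ from the image boundary. This is possible when $n\ge Cm$.

**Step 1: Regions.** The pixels along the lattice edges of a net are its *anchors*. We modify them near each active gate. In coordinates centred at a gate of type (west, south, north), the anchors are

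$$\begin{aligned}
\mathsf a:&\quad\{(r,0):r\le-2\}\cup\{(-2,s):-1\le s\le\ell-2\},\\
\mathsf b:&\quad\{(0,s):s\le-2\}\cup\{(r,-2):0\le r\le\ell-1\},\\
\mathsf c:&\quad\{(0,s):s\ge0\}\cup\{0,\dots,\ell-2\}^2,
\end{aligned}$$

where each ray runs to the next lattice point. For the other type of gate, interchange $r$ and $s$ here and below.

The anchors of a net are connected through horizontal and vertical neighbours. The *region* of the net consists of its anchors and their east and north neighbours. Regions are disjoint, since near a gate they lie in $\{r\le-1\}$, $\{r\ge0,s\le-1\}$ and $\{r\ge0,s\ge0\}$, respectively. Pixels outside all regions are called *free*. Every pixel of a region has a coordinate congruent modulo $Q$ to one of $1,\dots,\ell+3$. Hence all pixels in $Q\mathbb Z^2$ are free.

Gates have odd coordinates, so $W$ contains the finest-level wavelet with entries $\chi_{r+1}\varphi_{s+1}$ for $-1\le r,s\le\ell-2$. Its support lies in the three regions of the gate. If an image takes the values $\mathsf a,\mathsf b,\mathsf c$ on them, its coefficient is

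$$\sqrt2\chi_0\,\mathsf a-\chi_0\big(\varphi_0\mathsf b+(\sqrt2-\varphi_0)\mathsf c\big)=\sqrt2\chi_0\big(\mathsf a-\mu(\mathsf b,\mathsf c)\big). \tag{2.4}$$

Thus this wavelet measures the defect of the gate.

**Step 2: The terms of $\psi$.** Write $\psi(f)=\sum_i\omega_i|K_if|$, where $\omega_i\in\{\lambda_1,\lambda_2\}$ and $|\cdot|$ is the Euclidean norm. Here $K_if$ is a wavelet or scaling coefficient, a single difference in the anisotropic case, or a gradient vector in the isotropic case. There are at most $3n^2$ terms.

Call a term *external* if it depends on a free pixel, and *internal* otherwise. Every external term has a component with a coefficient of modulus at least $n^{-C}$ at some free pixel. For levels with $2^j\ge Q$, the south-west corner is such a pixel. The other terms have finitely many shapes, so all their non-zero coefficients have modulus at least $c$.

In particular, internal terms have finitely many shapes and diameter less than $\ell Q$ in the maximum norm. A pixel of a region lies within distance $\ell$ of a lattice edge of its net, while disjoint lattice edges are at distance at least $P>\ell Q+2\ell$. The edges associated with one internal term therefore intersect pairwise, and so share a vertex. Consequently, the term lies in a single region or in the three regions of one active gate.

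Apart from scaling coefficients, all terms annihilate constants. If such a term is internal and $f$ is constant on each region, then

$$K_if=(\mathsf b-\mathsf c)\,w_i+\big(\mathsf a-\mu(\mathsf b,\mathsf c)\big)\,w_i' , \tag{2.5}$$

where $w_i,w_i'$ belong to a finite set. Both vanish for a term that lies in a single region.

The vector $w_i$ is the value of $K_if$ when $(\mathsf a,\mathsf b,\mathsf c)=(\theta,1,0)$. These three numbers are distinct. Hence a TV term with $w_i=0$ lies in a single region and also has $w_i'=0$.

**Step 3: The images $f^\circ$ and $v^\circ$.** On each region, let $f^\circ$ be the base value of the net plus one common constant. This preserves the gate equations. We choose the constant so large that all internal scaling coefficients are at least one.

On the free pixels, choose independent uniform values in $\{1,\dots,n^4\}$. Suppose that a term has a coefficient of modulus $\kappa$ at a free pixel. Given the other pixels, at most one value of that pixel makes $|K_if^\circ|<\kappa/2$. With probability at least $1-3n^{-2}$, all external terms therefore satisfy $|K_if^\circ|\ge n^{-C}$. Non-zero internal terms are at least $c$, by finiteness. After multiplying $f^\circ$ by a suitable power of $n$, we have

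$$K_if^\circ=0\quad\text{or}\quad|K_if^\circ|\ge1\qquad\text{for every }i.$$

If $K_if^\circ=0$, then (2.5) applies, and either $w_i=0$ or the gate is tight. We can therefore define

$$q_i=\begin{cases}K_if^\circ/|K_if^\circ|,&K_if^\circ\ne0,\\ \sigma w_i/|w_i|,&K_if^\circ=0,\ w_i\ne0,\\ 0,&K_if^\circ=0,\ w_i=0,\end{cases}\qquad v^\circ=\sum_i\omega_iK_i^Tq_i .$$

Then $D=\sum_iD_i$, where

$$D_i(u)=\omega_i\big(|K_i(f^\circ+u)|-\langle q_i,K_i(f^\circ+u)\rangle\big)\ge0,\qquad D_i(0)=0 .$$

For each unknown $x$, let $E$ read the difference between fixed pixels in the regions of $x^+$ and $x^-$ at the gate $x^*=\mu(x^+,x^-)$. Let $Hx$ equal the lift of $x$ on the regions and zero elsewhere. Then $Ef^\circ=0$ and $EH=I$. Both maps have bounded entries and boundedly many non-zero entries in each row and column, so their norms are at most $C$.

**Step 4: Proof of (2.1).** The TV terms at an anchor lie in one region, so $D_i(u)=\lambda_1|K_iu|$ for these terms. They control the oscillation of $u$ on that region.

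The wavelet in (2.4) has $w_i=0$, so $D_i(u)=\lambda_2|K_iu|$. Together with the oscillations, it controls the defect of the gate.

At a tight gate, consider the TV term containing $\delta=u(0,-1)-u(0,0)$. The pixels $(0,-1)$ and $(1,-1)$ belong to $\mathsf b$, and $(0,0)$ belongs to $\mathsf c$. In either discretisation, our choice of $q_i$ gives

$$D_i(u)\ge\lambda_1(|\delta|-\sigma\delta)=2\lambda_1(\sigma\delta)_- .$$

Give each net the value of $u$ at one pixel of its region, and apply Lemma 2.1(ii). Each $D_i$ is used a bounded number of times, and (2.1) follows.

**Step 5: Proof of (2.2).** Let $u=Hx$ with $x\ge0$. For vectors $a\neq0$ and $b$, the arithmetic-geometric mean inequality gives

$$|a+b|\le|a|+\frac{\langle a,b\rangle}{|a|}+\frac{|b|^2}{2|a|}.$$

Hence the terms with $K_if^\circ\ne0$ contribute at most $\frac12\sum_i\omega_i|K_iu|^2\le C\|x\|^2$.

If $K_if^\circ=0$ and $w_i\ne0$, then the gate is tight. By Lemma 2.1(i), it has zero defect and $\sigma(\mathsf b-\mathsf c)\ge0$. Thus $D_i(u)=0$.

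If $K_if^\circ=0$ and $w_i=0$, then $K_iu=0$ unless the term is a wavelet at the closing gate of some equation $e$. In that case $K_iu=\theta w_i'(Mx)_e$. Define $Z$ so that $ZMx$ has exactly these wavelet coefficients and no others. There are boundedly many of them for each $e$, so $\|Z\|\le C$. Subtracting $ZMx$ cancels these terms and changes no other wavelet coefficient. Since they have $q_i=0$, we obtain (2.2).

**Step 6: Cost.** The periodic pattern and the vectors $w_i$ are fixed in advance. Computing $v^\circ$ takes one forward and one inverse wavelet transform and $O(n^2)$ local operations. Every non-zero $|K_if^\circ|$ is at least one, so a working precision of $O(L+\log n)$ bits suffices. $\square$

We now probe the embedded system with the data

$$g_y=f^\circ+v^\circ+E^Ty .$$

**Corollary 2.1.** *Let $z=E\operatorname{prox}_\psi(g_y)$.*

*(i) If $x\in\mathcal C$ and $\langle y,x\rangle>0$, then*

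$$\langle y,z\rangle\ge c\operatorname{res}(z)+c\,\langle y,x\rangle^2/\|x\|^2 .$$

*(ii) There is a constant $c_0>0$ such that $\operatorname{prox}_\psi(g_y)=f^\circ$ whenever $\langle y,z'\rangle\le c_0\operatorname{res}(z')$ for all $z'$. This condition holds if $\langle y,\cdot\rangle\le0$ on $\mathcal C$ and $\|y\|_1\le2^{-Cm^2}$.*

*Proof.* The image $u=\operatorname{prox}_\psi(g_y)-f^\circ$ minimises

$$\Phi(u)=\tfrac12\|u\|^2-\langle y,Eu\rangle+D(u).$$

For $t\ge0$ we have $\Phi(tHx)\le Ct^2\|x\|^2-t\langle y,x\rangle$. Minimising over $t$ and using (2.1) gives (i).

Let $c_0$ be the constant in (2.1). Under the condition in (ii), $\Phi(u)\ge\frac12\|u\|^2$ for all $u$, so the minimiser is zero.

For the last assertion we use the following form of Hoffman's bound [21, Theorem 10.5]. Let $B$ be an integer matrix with $d$ columns whose subdeterminants have modulus at most $\Delta$. If $Bx\le b$ is feasible, then every solution of $Bx\le b'$ lies within $d\Delta\|b-b'\|_\infty$ of its solution set, in the maximum norm. The inequalities defining $\mathcal C$ have $\Delta\le3^{10m^2}$ by Hadamard's inequality. Hence $\operatorname{dist}_\infty(z',\mathcal C)\le2^{Cm^2}\operatorname{res}(z')$, which proves the assertion. $\square$

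## 3. Linear Programming

We consider linear programs in feasibility form. An objective function can be handled by bisection on its value.

**Definition 3.1.** An instance of $\mathrm{LP}(d,L)$ consists of $B\in\mathbb Z^{d\times d}$ and $b\in\mathbb Z^d$, with entries of modulus less than $2^L$, such that $Bx=b$ has a solution in $[0,2^L]^d$. The task is to find $x\ge0$ with $\|Bx-b\|_\infty\le2^{-L}$.

Rectangular systems are included by padding with zeros.

**Theorem 3.1.** *Suppose that $\lambda_1,\lambda_2$ and the filter entries are algebraic. Then $\mathrm{LP}(d,L)$ reduces, in randomised time $d^2\operatorname{poly}(L,\log d)$, to one evaluation of $\operatorname{prox}_\psi$ on an image of side $O(dL)$. The input and the required output have $O(L+\log d)$ bits per pixel.*

*For Haar wavelets, anisotropic TV and rational $\lambda_1,\lambda_2$, it is P-complete to decide whether two given pixels of $\operatorname{prox}_\psi(g)$ are equal, for rational $g$.*

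*Proof.* Write $[B,-b]=B^+-B^-$ with non-negative parts. We encode $Bx=\eta b$, where $x\geq0$ and $\eta=x_{d+1}\ge0$, as a local system.

Use $d$ rows of sites. The columns are indexed in order by the pairs $(j,l)$ with $1\le j\le d+1$ and $0\le l<L$, followed by one last column. Each site uses four unknowns $\xi,\xi',\pi^+,\pi^-$, subject to the following equations.

- At each site $\xi=\xi'$, and vertically adjacent sites have equal $\xi$.
- In the first row, $\xi$ in column $(j,l+1)$ equals $\xi+\xi'$ in column $(j,l)$. Thus column $(j,l)$ carries $2^lx_j$, where $x_j$ denotes $\xi$ in the first row of column $(j,0)$.
- In row $i$, the value of $\pi^\pm$ at the site following $(j,l)$ is $\pi^\pm+\xi$ if bit $l$ of $B^\pm_{ij}$ is one, and $\pi^\pm$ otherwise.
- At both ends of every row, $\pi^+=\pi^-$.

This system has side $m=O(dL)$, and its solutions project exactly onto $\{(x,\eta)\ge0:Bx=\eta b\}$. Put $L'=L+\log_2(2d)$. Following the equations along the rows and columns shows that the components $(x,\eta)$ of any vector $z$ satisfy

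$$\|Bx-\eta b\|_\infty+\|x_-\|_\infty\le2^{CL'}\operatorname{res}(z). \tag{3.1}$$

The promised solution gives a point of $\mathcal C$ with $\eta=1$ and norm at most $2^{CL'}$.

Let $y$ be $t$ times the coordinate vector of $\eta$, and let $z=E\operatorname{prox}_\psi(g_y)$. Corollary 2.1(i) gives

$$\eta\ge2^{-CL'}t,\qquad\operatorname{res}(z)/\eta\le Ct .$$

Take $t=2^{-C'L'}$ with $C'$ large. By (3.1), the positive part of $x/\eta$ solves the instance.

The proximity operator is non-expansive. Errors of size $t^22^{-C''L'}$ in its input and output, with $C''$ large, therefore change the last two inequalities only by constant factors. This proves the first assertion.

For the second, recall that deciding the feasibility of $Bx=b$, $x\ge0$ is P-complete [12]. Use the same local system with $t=2^{-Cm^2}$. If the program is infeasible, then $\eta=0$ on $\mathcal C$, and Corollary 2.1(ii) gives $\operatorname{prox}_\psi(g_y)=f^\circ$. If it is feasible, then Corollary 2.1(i) gives a positive $\eta$-component of $z$. That component is the difference of two specified pixels, which are equal in $f^\circ$.

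It remains to remove the randomness. For Haar wavelets, the non-zero coefficients of any one anisotropic TV or wavelet term have a common modulus, which is at least $1/n$. In Step 3, give the $i$-th free pixel the value $Cn^24^i$. The last free pixel of each external term then determines its sign and makes its modulus at least one. Corollary 2.1 does not use the bound on the entries of $f^\circ$. All the data are now rational and computable in logarithmic space.

Finally, the problem belongs to P because rational convex quadratic programs can be solved exactly in polynomial time [14]. $\square$

Suppose that (1.2) could be evaluated on $N$ pixels to $L$ bits in time $N^\gamma\operatorname{poly}(L,\log N)$, with $\gamma\ge1$. Then $\mathrm{LP}(d,L)$ could be solved in time $d^{2\gamma}\operatorname{poly}(L,\log d)$. The fastest algorithms known to us for dense linear programs cost as much as matrix multiplication [6, 25], for which the latest announced exponent is $9/4$ [19]. Any $\gamma<9/8$ would improve on them. By contrast, in the anisotropic case each of the two parts can be evaluated to polylogarithmically many bits in time $N^{1+o(1)}$.

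## 4. Lower Bounds for Splitting Algorithms

The results of this section require no complexity assumption and no arithmetic condition on the parameters.

### 4.1. Composition formulas

In this subsection TV is anisotropic.

**Definition 4.1.** A *composition scheme* of width $w$ works in rounds. In each round it performs at most $w$ operations. The argument of each operation is an arbitrary real affine function of $g$ and of the results of earlier rounds. The permitted operations are:

- the proximity operator of an anisotropic TV on the $n\times n$ grid, with any non-negative edge weights;
- soft thresholding of a scalar;
- a test of the sign of a scalar.

The output is an affine function of $g$ and all the results. Every choice in a later round, and the output map, may depend arbitrarily on the outcomes of earlier sign tests.

A wavelet shrinkage is one round of width $n^2$. Clipping and rectified linear units are also covered, since they are affine combinations of soft thresholds and their arguments.

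**Theorem 4.1.** *Let $n\ge C$. Suppose that a composition scheme of width $w$, with at most $R$ rounds, computes $\operatorname{prox}_\psi(g)$ with error at most $2^{-Cn^2}$ whenever $\|g\|_\infty\le n^C$. Then*

$$R\ge\frac{cn^2}{n+\log w}.$$

*If the scheme makes no TV calls, then $R\ge cn^2/\log(2w)$.*

Thus an exact formula needs $\Omega(n)$ rounds even when $w=2^n$. The proof compares the numbers of pieces of the two kinds of operator along a curve. Below, a single point counts as an interval, and "quadratic" means of degree at most two.

**Lemma 4.1.** *Let the entries of $g(s)$ be quadratic polynomials in $s$. For any non-negative edge weights, the anisotropic TV proximity operator of $g(s)$ is quadratic on each member of a partition of $\mathbb R$ into at most $2^{Cn}$ intervals.*

*Proof.* For a set $S$ of pixels, let

$$F_s(S)=\operatorname{cut}(S)-\sum_{i\in S}g_i(s),$$

where $\operatorname{cut}(S)$ is the total weight of the edges leaving $S$. We first study the minimum of $F_s$ over sets of a given cardinality.

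Consider a rectangle with sides at most $a$. Fix the membership of all pixels outside it, and prescribe the number of chosen pixels inside it. Let $T(a)$ be the largest number of intervals needed so that one set is optimal throughout each interval.

Removing the middle row and column leaves four mutually non-adjacent rectangles with sides at most $\lfloor a/2\rfloor$. There are at most $\Gamma=4^a(a^2+1)^4$ ways to fix the removed pixels and the four cardinalities. For each of them, the four sub-problems are independent.

The common refinement of all their partitions has at most $4\Gamma\,T(\lfloor a/2\rfloor)$ intervals. On each interval we must compare at most $\Gamma$ quadratics. Hence

$$T(a)\le4\Gamma(2\Gamma^2+1)\,T(\lfloor a/2\rfloor),\qquad T(0)=1,$$

and so $T(n)\le2^{Cn}$.

Let $\phi_j(s)=\min_{|S|=j}F_s(S)$. Refine the partitions for $j=0,\dots,n^2$ so that each $\phi_j$ is attained by a fixed set. Refine once more so that the vertices of the lower convex hull of the points $(j,\phi_j(s))$ have fixed indices. This depends on the signs of $O(n^6)$ quadratics, so there are still at most $2^{Cn}$ intervals.

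Let $f$ be the TV proximity operator of $g(s)$. It is known that $\{f>\alpha\}$ and $\{f\ge\alpha\}$ are the smallest and largest minimisers of $F_s(S)+\alpha|S|$ [1, 4]. The minimiser is therefore unique when $\alpha$ is not a value of $f$. It follows that the level sets $\emptyset=S_0\subset S_1\subset\cdots$ of $f$ are the unique optimal sets at the vertices of the hull, and that

$$f=-\frac{F_s(S_l)-F_s(S_{l-1})}{|S_l|-|S_{l-1}|}\quad\text{on }S_l\setminus S_{l-1}.$$

On each of our intervals these sets are fixed, so $f$ is quadratic. $\square$

*Proof of Theorem 4.1.* Take $m=\lfloor n/C\rfloor$ and $h=m^2-1$. Number the sites $0,\dots,h$ along a path that snakes through the array. Give each site a copy of an unknown $\eta$, with all copies equal, and impose

$$\xi_i+\bar\xi_i=\eta,\qquad\xi_{i+1}\le2\xi_i,\qquad\xi_{i+1}\le2\bar\xi_i,\qquad4\zeta_i=\xi_{i+1}+\zeta_{i+1},\qquad\zeta_h=0 .$$

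This is a local system. Inequalities use slack unknowns, and doubling uses a copy and a sum. The condition $\zeta_h=0$ is written as $\zeta_h+x_1=x_2$, $x_1=x_2$. Fewer than twenty unknowns per site are needed.

Let $I_j$ be the piecewise linear interpolant of $\xi(1-\xi)$ at the multiples of $2^{-j}$ in $[0,1]$, and let $\vartheta(\xi)=2\min(\xi,1-\xi)$. Checking the nodes gives

$$4I_{j+1}(\xi)=\vartheta(\xi)+I_j(\vartheta(\xi)).$$

The function $\xi+I_j(\xi)$ is non-decreasing. By induction, every solution with $\eta=1$ therefore satisfies $\zeta_0\le I_h(\xi_0)$. Equality holds if $\xi_{i+1}=\vartheta(\xi_i)$ for all $i$, and such a solution exists with norm $O(m)$ for each $\xi_0\in[0,1]$.

For $s\in[0,1]$, define $y(s)$ by

$$\langle y(s),x\rangle=\zeta_0-(1-2s)\xi_0-\big(s^2-4^{-h}/8\big)\eta .$$

This functional vanishes on solutions with $\eta=0$. Its maximum over solutions with $\eta=1$ is attained at a node of $I_h$, and equals

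$$4^{-h}/8-\operatorname{dist}(s,2^{-h}\mathbb Z)^2 .$$

Put $t=2^{-Cm^2}$ and $g(s)=g_{ty(s)}$, which is quadratic in $s$. At the midpoints between nodes the maximum is negative, so $\operatorname{prox}_\psi(g(s))=f^\circ$ by Corollary 2.1(ii). At the nodes, Corollary 2.1(i) gives

$$\|\operatorname{prox}_\psi(g(s))-f^\circ\|\ge c\,t\,16^{-h}m^{-2}=:2\varepsilon,\qquad\varepsilon\ge2^{-Cn^2}.$$

Let $F(s)$ be the output of a scheme whose error is less than $\varepsilon$. Then $\|F(s)-f^\circ\|^2-\varepsilon^2$ alternates in sign at $2^{h+1}+1$ points. An interval on which $F$ is quadratic contains at most five of these points. Thus $F$ has at least $2^{h+1}/5$ quadratic pieces.

On the other hand, consider an interval on which all results so far are quadratic and all sign tests have fixed outcomes. By Lemma 4.1, one more round divides it into at most $w2^{Cn}$ intervals with the same properties. Without TV calls the factor is at most $9w$. Hence $(w2^{Cn})^R\ge2^{h+1}/5$, or $(9w)^R\ge2^{h+1}/5$ respectively. Since $h\ge cn^2$, both bounds follow. $\square$

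### 4.2. Dual iterative methods

We return to both discretisations of TV. Let

$$V_1=\{\lambda_1\operatorname{div}p:p\in A\},\qquad V_2=\{\lambda_2W^Tq:\|q\|_\infty\le1\}.$$

The dual of (1.2) minimises $\frac12\|g-v_1-v_2\|^2$ over $V_1\times V_2$. A *dual method* is any pair of maps $v_1(g)\in V_1$ and $v_2(g)\in V_2$. It returns $f=g-v_1-v_2$. With $f^*=\operatorname{prox}_\psi(g)$, its dual error is

$$G(g)=\tfrac12\|f\|^2-\tfrac12\|f^*\|^2=\tfrac12\|f-f^*\|^2+\langle f-f^*,f^*\rangle. \tag{4.1}$$

The last term equals $\psi(f^*)-\langle v_1+v_2,f^*\rangle$, so it is non-negative.

If either regulariser is absent, the projection onto the remaining set is an exact dual method with Lipschitz constant one. The next theorem shows that for the sum, a method that depends stably on the data cannot be very accurate.

**Theorem 4.2.** *Let $n\ge C$ and $2\le\Lambda\le2^{cn^2}$. For every dual method whose component $v_2$ is $\Lambda$-Lipschitz in $g$, there is an image $g$ with $\|g\|_\infty\le n^C$ such that*

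$$G(g)\ge\frac{cn^2}{\Lambda^2\log\Lambda},\qquad\|f-f^*\|\ge\frac{1}{n^C\Lambda^2}.$$

*Proof.* Let $m=\lfloor n/C\rfloor$ and $h=\lceil\log_2(C_1\Lambda)\rceil$, where the constant $C_1$ is chosen below. Cut the snake path into $\nu=\lfloor m^2/(h+1)\rfloor\ge cn^2/\log\Lambda$ groups of $h+1$ sites. In each group impose

$$\xi_i=2\xi_{i+1},\qquad\xi_i'=2\xi_{i+1}'\quad(0\le i<h),\qquad\xi_h=\xi_h' ,$$

using copies for the doublings. Let $\langle y,x\rangle$ be the sum of $\xi_0-\xi_0'$ over all groups.

Telescoping gives $|\langle y,z\rangle|\le2^h\operatorname{res}(z)$ for all $z$. With $t=c_02^{-h}$, Corollary 2.1(ii) shows that both images $g_\pm=g_{\pm ty}$ have proximity operator $f^\circ$.

Let $x_{(+)}$ have $\xi_i=2^{-i}$ and $\xi_i'=0$ in every group, with matching copies and all unused unknowns zero. Define $x_{(-)}$ with the roles of $\xi$ and $\xi'$ reversed. Then

$$\|x_{(\pm)}\|^2\le C\nu,\qquad\langle y,x_{(\pm)}\rangle=\pm\nu,\qquad Mx_{(\pm)}=\pm2^{-h}e,$$

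where $e$ is the indicator vector of the $\nu$ equations $\xi_h=\xi_h'$.

Apply (2.2) with $x=s\,x_{(\pm)}$ and $s>0$. For any $v_1\in V_1$ and $v_2\in V_2$ it gives

$$\langle v_1+v_2-v^\circ,f^\circ+Hx\rangle-\langle v_2,ZMx\rangle\le Cs^2\nu .$$

Take the values $v_1,v_2$ returned for $g_\pm$. Then

$$v_1+v_2-v^\circ=\pm tE^Ty-(f-f^\circ).$$

We have $\langle\pm tE^Ty,f^\circ+Hx\rangle=st\nu$. By (4.1), with $G=G(g_\pm)$, we also have $\langle f-f^\circ,f^\circ+Hx\rangle\le G+Cs\sqrt{\nu G}$. Therefore

$$\pm s2^{-h}\langle v_2(g_\pm),Ze\rangle\ge st\nu-G-Cs\sqrt{\nu G}-Cs^2\nu .$$

Choose $s=t/(4C)$. If both errors $G(g_\pm)$ were at most $ct^2\nu$, with $c$ small enough, then the right side would be at least $st\nu/2$. Adding the two inequalities would give

$$t\nu\le2^{-h}\langle v_2(g_+)-v_2(g_-),Ze\rangle\le2^{-h}\Lambda\cdot2t\|E^Ty\|\,\|Ze\|\le C2^{-h}\Lambda\,t\nu .$$

This is false when $C_1$ is large enough. Hence one of the two errors exceeds $ct^2\nu$, which proves the first bound. The second follows from (4.1) and $\|f^\circ\|\le n^C$. $\square$

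We now apply this to the iteration of Fang, Huo & Wen [10],

$$f^{(k+1)}=W^T\mathbf S_{\lambda_2}\big(W(g-\lambda_1\operatorname{div}p^{(k)})\big),\qquad p^{(k+1)}=\mathbf P_A\big(p^{(k)}-\tau\lambda_1\nabla f^{(k+1)}\big), \tag{4.2}$$

where $\mathbf S$ denotes soft thresholding and $\mathbf P$ denotes projection. After $k$ steps it is a dual method with $v_1=\lambda_1\operatorname{div}p^{(k)}$ and $v_2=\mathbf P_{V_2}(g-v_1)$. Denote its dual error by $G_k(g)$.

**Theorem 4.3.** *Fix $0<\tau<1/(4\lambda_1^2)$ and a starting point $p^{(0)}\in A$ that is independent of $g$. With constants that may also depend on $\tau$, for $n\ge C$ and $2\le k\le2^{cn^2}$ we have*

$$\frac{cn^2}{k\log k}\le\sup_gG_k(g)\le\frac{Cn^2}{k}.$$

*Proof.* Run (4.2) for two images, and let $\Delta$ denote the differences between the runs. Write $\Delta f$ for $\Delta f^{(k+1)}$. Soft thresholding is firmly non-expansive, so

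$$\|\Delta f\|^2\le\langle\Delta f,\Delta g-\lambda_1\operatorname{div}\Delta p^{(k)}\rangle .$$

Expanding the projection step as in [10, Theorem 2.2], we obtain

$$\begin{aligned}
\|\Delta p^{(k+1)}\|^2&\le\|\Delta p^{(k)}\|^2+2\tau\langle\Delta f,\Delta g\rangle-2\tau(1-4\tau\lambda_1^2)\|\Delta f\|^2\\
&\le\|\Delta p^{(k)}\|^2+C\|\Delta g\|^2 .
\end{aligned}$$

Hence $p^{(k)}$, and with it $v_2$, is $C\sqrt k$-Lipschitz in $g$. Theorem 4.2 gives the lower bound.

The upper bound is the standard estimate for projected gradients. Indeed, (4.2) is the projected gradient method on $A$ for the convex function $\frac12\operatorname{dist}(g-\lambda_1\operatorname{div}p,V_2)^2$, whose gradient is $8\lambda_1^2$-Lipschitz. Put $\delta_k=\|p^{(k+1)}-p^{(k)}\|$. The descent lemma and the optimality condition of the projection give

$$G_k-G_{k+1}\ge(\tau^{-1}-4\lambda_1^2)\,\delta_k^2,\qquad G_{k+1}\le(\tau^{-1}+8\lambda_1^2)\,\delta_k\operatorname{diam}A .$$

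Since $\operatorname{diam}A\le Cn$, there is a number $\Gamma=Cn^2$ such that $G_1\le\Gamma$ and $G_{k+1}^2\le\Gamma(G_k-G_{k+1})$. Induction yields $G_k\le2\Gamma/k$. $\square$

Solving the TV sub-problems exactly does not remove the obstruction. The Dykstra-like algorithm [2] alternates $v_1=\mathbf P_{V_1}(g-v_2)$ and $v_2=\mathbf P_{V_2}(g-v_1)$. From a fixed starting point, its $k$-th iterate $v_2$ is $2k$-Lipschitz in $g$. Its worst-case dual error is therefore at least $cn^2/(k^2\log k)$ for $2\le k\le2^{cn^2}$.

## 5. Conclusion

We have shown that the hybrid TV-wavelet proximity operator can encode arbitrary local systems of linear equations in non-negative unknowns. This holds for all fixed positive parameters and all separable, compactly supported orthonormal wavelets. As a result, high-accuracy evaluation is at least as hard as dense linear programming, and stable dual methods have only polynomially decaying worst-case error for exponentially many steps. For anisotropic TV, no short exact formula in terms of the two separate proximity operators exists. Since (1.2) is the fully sampled case of the MR reconstruction model in [10], these limits also apply to general solvers for that model.

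The results have a limited scope in three respects. They concern specially constructed images, and do not conflict with the good performance observed on MR data at moderate accuracy. The running-time bound drawn from Theorem 3.1 is conditional on the difficulty of linear programming. Finally, Theorem 4.1 concerns exact or exponentially accurate formulas, and we have not shown that its bound is sharp.
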